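# A Convex Underestimator with Nearly Optimal Sampling for Functions with Hessian Bounded Above on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a $C^2$ function on a box in $\mathbb R^n$ whose Hessian is bounded above by $KI$. From finitely many values of $f$ we build a convex underestimator that is exact at the vertices and is nowhere below the vertex-based convex underestimators of Ouanes and of Hasan. On a cube, with at most $(1+1/n)2^n$ values in place of their $2^n$, its worst-case distance to the convex envelope is $\kappa+o(1)$ times theirs as $n\to\infty$, where
$$\kappa=\max_{\beta>0}\frac{\ln(3/2-e^{-\beta})}{\beta}=0.16316\ldots$$
For this class of functions, no method making $2^{n+o(n)}$ evaluations in the cube has a smaller constant. For every box and every accuracy, we determine the necessary number of evaluations up to a factor polynomial in $n$ and in the logarithm of the inverse relative accuracy. The sample points do not depend on $f$ and are obtained by a probabilistic argument.

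**AMS Subject Classification:** 65K05, 90C26, 52C17

**Key Words:** global optimization, convex underestimator, convex envelope, covering, branch and bound

## 1. Introduction

The subject of this paper is the problem
$$(P)\qquad \min\{f(s): s\in H\},\qquad H=\prod_{i=1}^n[-a_i,a_i],\quad a_i>0 .$$
We assume that $f$ is $C^2$ on an open set containing $H$ and that $\nabla^2f\preceq KI$ on $H$ for a known $K>0$. The class of such functions is denoted by $\mathcal F_K$. Let $V$ be the vertex set of $H$, and put
$$a=\max_i a_i,\qquad W=\sum_i a_i^2,\qquad q_i(s)=a_i^2-s_i^2,\qquad q=\sum_i q_i .$$
The *gap* of a convex underestimator $u$ is $\sup_H(\operatorname{conv}f-u)$, where $\operatorname{conv}f$ is the convex envelope of $f$ on $H$. It bounds the error of the lower bound $\inf_H u$ for $(P)$.

Extending the univariate construction of [7], Ouanes [9] introduced
$$\varphi_K=Lf-\tfrac12Kq,$$
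where $Lf$ is the multilinear interpolant of $f$ on $V$. His constant $K$ bounds the row-sum norm of the Hessian, so his functions belong to $\mathcal F_K$. He shows that $\varphi_K\le f$, with equality on $V$, and gives a condition for convexity, which needs a correction (see the end of Section 2). Hasan [5] obtains a polyhedral underestimator from the same $2^n$ values and from upper bounds on the diagonal of the Hessian.

Both constructions have worst-case gap $KW/2$. So has the $\alpha$BB underestimator $f-\frac12Kq$ of [1], which is convex when $\nabla^2f\succeq-KI$. A recent tightening of $\alpha$BB is given in [11]. The underestimator of [6] converges with order three, but it requires a Lipschitz constant for the Hessian.

We show that, on a cube, adding at most $2^n/n$ sample points to the vertices lowers the worst-case gap to $(\kappa+o(1))KW/2$. The gain tends to $1/\kappa\approx6.13$ as $n\to\infty$, and it is the best possible for $\mathcal F_K$ with $2^{n+o(n)}$ evaluations (Theorem 2.5). For comparison, bisecting every edge takes $3^n$ values and gains a factor $4$. The result follows from nearly matching upper and lower bounds on the number of evaluations, valid for all boxes and accuracies (Theorems 2.3 and 2.4).

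Several ideas used here are known. Dym [4] bounds a constrained minimum by sampling on a face that contains the minimizer. The link between second-order interpolation error and coverings by balls is studied in [3]. Random coverings go back to Rogers [10], and the reduction of product coverings to a one-dimensional fractional problem belongs to rate-distortion theory [2, 8]. Related coverings of cubes and of $\ell_p$ balls are treated in [12, 13]. Our contribution is to solve, up to a polynomial factor, the problem of covering all faces of a box at once, and to find the resulting constant $\kappa$.

Section 2 contains the underestimator and its analysis. Section 3 gives a branch and bound algorithm, and Section 4 gives examples.

## 2. Main Results

Throughout, $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, $\#S$ is the cardinality of $S$, and $\|m\|$ is the mass of a nonnegative measure $m$. For $x\in H$, let $F(x)$ be the smallest face of $H$ containing $x$. Thus $p\in H$ lies in $F(x)$ exactly when $p_i=x_i$ for all $i$ with $|x_i|=a_i$.

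A *sample set* is a finite set $S$ with $V\subset S\subset H$. For such a set, define
$$r(S)=\sup_{x\in H}\ \min_{p\in S\cap F(x)}|p-x|^2,$$
$$E_Sf(s)=\min\Big\{\sum_{p\in S}\lambda_pf(p):\ \lambda\ge0,\ \sum_p\lambda_p=1,\ \sum_p\lambda_pp=s\Big\}.$$
Note that $r(V)=W$.

Let $K_i\in[0,K]$ satisfy $f''_{s_is_i}\le K_i$ on $H$; the choice $K_i=K$ is always allowed. In this notation, the convex underestimator of [5] is $E_Vf-\frac12\sum_iK_ia_i^2$. Put
$$\widehat K=\max\Big\{K,\ \max_{v\in V}\lambda_{\max}\big(-\nabla^2Lf(v)\big)\Big\}.$$
Our underestimator is
$$\psi_S=\max\Big\{\varphi_{\widehat K},\ \ E_Vf-\tfrac12\sum_iK_iq_i,\ \ E_Sf-\tfrac12Kr(S)\Big\}.$$
It uses the values of $f$ on $S$ only. The first two terms retain the strength of the earlier constructions, and the third gives the improvement. Any upper bound on $r(S)$ may replace $r(S)$, both here and in the next theorem.

**Theorem 2.1.** *Let $f\in\mathcal F_K$ and let $S$ be a sample set.*

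*i) $\psi_S$ is convex, $\psi_S\le f$ on $H$, and $\psi_S=f$ on $V$.*

*ii) $\psi_S\ge E_Vf-\frac12\sum_iK_ia_i^2$, and $\psi_S\ge\varphi_{K'}$ for every $K'\ge K$ such that $\varphi_{K'}$ is convex on $H$.*

*iii) For all $s\in H$,*
$$0\le\operatorname{conv}f(s)-\psi_S(s)\le\tfrac12\min\Big\{\sum_iK_iq_i(s),\ Kr(S)\Big\}.$$

*Proof.* i) The entries of $\nabla^2Lf$ are affine in each variable, so $\nabla^2Lf(s)$ is a convex combination of the matrices $\nabla^2Lf(v)$, $v\in V$. Since $\nabla^2\varphi_{K'}=\nabla^2Lf+K'I$,
$$\varphi_{K'}\text{ is convex on }H\iff K'\ge\max_{v\in V}\lambda_{\max}\big(-\nabla^2Lf(v)\big).\tag{2.1}$$
The functions $E_Vf$, $E_Sf$ and $-q_i$ are convex, and hence so is $\psi_S$.

The function $f+\frac12\sum_iK_iq_i$ is concave in each variable and equals $f$ on $V$. It is therefore at least $Lf$. Moreover $Lf\ge E_Vf$, because the multilinear weights are feasible in the definition of $E_Vf$. Thus the first two terms of $\psi_S$ are at most $f$, and they equal $f$ on $V$.

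Now suppose that $g\in\mathcal F_K$ attains its minimum over $H$ at $x$. As $x$ is in the relative interior of $F(x)$, we have $\nabla g(x)\cdot(p-x)=0$ for $p\in F(x)$. Taylor's formula gives
$$g(p)\le g(x)+\tfrac12K|p-x|^2\qquad(p\in F(x)).\tag{2.2}$$
Consequently $\min_Hg\ge\min_Sg-\frac12Kr(S)$.

Apply this to $g=f-u$, where $u$ is affine and $u\le f$ on $S$. We get $u-\frac12Kr(S)\le f$ on $H$. By linear programming duality, $E_Sf$ is the supremum of these functions $u$. So the third term is also at most $f$.

ii) We have $q_i\le a_i^2$, and (2.1) gives $K'\ge\widehat K$.

iii) Use i) and the inequalities $E_Vf\ge E_Sf\ge\operatorname{conv}f$. □

It remains to find small sample sets with small $r(S)$. This is governed by a problem in one variable. For $\beta>0$ and $t,u\in[-1,1]$, let
$$w_\beta(t,u)=\begin{cases}e^{-\beta(t-u)^2}&\text{if }|t|<1,\\ \mathbf 1_{\{u=t\}}&\text{if }|t|=1.\end{cases}$$
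Call a finite nonnegative measure $m$ on $[-1,1]$ *$\beta$-admissible* if
$$\int w_\beta(t,u)\,dm(u)\ge1\qquad\text{for all }t\in[-1,1].$$
Let $M(\beta)$ be the least mass of such a measure. The minimum is attained, by weak compactness. The function $M$ is nondecreasing. Also $M\ge2$, since an admissible measure has atoms of mass at least $1$ at $\pm1$.

**Lemma 2.2.** *i) The measure $\delta_{-1}+\delta_1+\sqrt{\beta/\pi}\,du$ is $\beta$-admissible, and*
$$2\sqrt{\beta/\pi}\le M(\beta)\le2+2\sqrt{\beta/\pi}.$$

*ii) $M(\beta)=2$ for $\beta\le\ln2$, and $M(\beta)=3-2e^{-\beta}$ for $\ln2\le\beta\le2$.*

*iii) $M(\beta)\le2e^{\kappa\beta}$ for all $\beta>0$, with equality at some $\beta_*>\ln2$.*

*Proof.* i) Admissibility follows from the Gaussian tail bound
$$\sqrt{\beta/\pi}\int_d^\infty e^{-\beta v^2}dv\le\tfrac12e^{-\beta d^2}\qquad(d\ge0).\tag{2.3}$$
For any admissible $m$, integration over $t\in(-1,1)$ gives $2\le\sqrt{\pi/\beta}\,\|m\|$.

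ii) Taking $t=0$ and separating unit atoms at $\pm1$ gives $1\le2e^{-\beta}+\|m\|-2$. Thus
$$M(\beta)\ge3-2e^{-\beta}\qquad(\beta>0).\tag{2.4}$$

For the upper bound we use a family of measures that also serves in iii). For $\ln2\le\beta\le4.3$, put
$$c=2e^{-\beta},\qquad b^2=\max\Big\{0,\frac{\beta-2}{4\beta}\Big\},\qquad m=\delta_{-1}+\delta_1+\tfrac12(1-c)e^{\beta b^2}(\delta_{-b}+\delta_b).$$
Then
$$\begin{aligned}A(t)&:=e^{\beta t^2}\Big(\int e^{-\beta(t-u)^2}dm(u)-1\Big)\\&=c\cosh(2\beta t)+(1-c)\cosh(2\beta bt)-e^{\beta t^2}=\sum_{k\ge1}(\mu_k-\gamma_k)\frac{(2\beta t)^{2k}}{(2k)!},\end{aligned}$$
where $\mu_k=c+(1-c)b^{2k}$ and $\gamma_k=(2k-1)!!/(2\beta)^k$. We claim that $m$ is admissible if, for some $j\ge1$,
$$\mu_k\ge\gamma_k\quad(1\le k<j)\qquad\text{and}\qquad\gamma_j\le c.\tag{2.5}$$

Indeed, suppose that $\gamma_k>\mu_k$. Then $k>j$ and $\gamma_k>\gamma_j$. The ratios $\gamma_{i+1}/\gamma_i=(2i+1)/(2\beta)$ increase with $i$, so $\gamma$ increases from index $k$ on, while $\mu$ is nonincreasing. Hence the coefficients of $A$ are nonnegative up to some index $k_0$ and negative afterwards. It follows that $A(t)/t^{2k_0}$ is nonincreasing on $(0,1]$. The atom at $1$ gives $A(1)\ge0$, so the even function $A$ is nonnegative on $[-1,1]$. This proves the claim.

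For $\ln2\le\beta\le2$, take $j=1$. Condition (2.5) reads $\beta e^{-\beta}\ge1/4$. It holds at both endpoints, and hence between them by log-concavity. Here $\|m\|=3-2e^{-\beta}$. Together with (2.4) and monotonicity, this proves ii).

iii) The maximum defining $\kappa$ is attained at some $\beta_*>\ln2$, and (2.4) gives $M(\beta_*)\ge2e^{\kappa\beta_*}$. It remains to prove the upper bound, which follows from ii) when $\beta\le2$. Below we use $\kappa\ge0.163$, obtained by taking $\beta=1.56$.

Let $2\le\beta\le4.3$. We verify (2.5) with $j=3$.

- The inequality $\mu_1\ge\gamma_1$ is equivalent to $(4-\beta)e^\beta\le6\beta+4$. The left side is concave for $\beta\ge2$. Its tangent at $5/2$ is $e^{5/2}(\beta/2+1/4)\le6.1\beta+3.05\le6\beta+4$.
- The inequality $\mu_2\ge\gamma_2$ means $16\beta^2\mu_2\ge12$. We have $16\beta^2\mu_2\ge h(\beta):=(\beta-2)^2+30\beta^2e^{-\beta}$ and $h'(\beta)=(\beta-2)(2-30\beta e^{-\beta})$. The minimum of $h$ on $[2,\infty)$ is attained at the point $\bar\beta>4$ where $30\bar\beta e^{-\bar\beta}=2$. It equals $(\bar\beta-2)^2+2\bar\beta>12$.
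- The inequality $\gamma_3\le c$ means $\beta^3e^{-\beta}\ge15/16$. It holds at $2$ and at $4.3$, and hence between them by log-concavity.

Therefore $M(\beta)\le2+(1-2e^{-\beta})e^{(\beta-2)/4}$. The derivative of the right side is $\frac14e^{(\beta-2)/4}+\frac32e^{-3\beta/4-1/2}$, which is convex and less than $0.49$ at both endpoints. With $z=\beta-2$, we obtain
$$M(\beta)\le2.73+0.49z\le2.77+0.45z+0.036z^2\le2e^{0.163\beta}.$$

Finally, rescaling the case $\beta=\ln2$ shows that unit atoms at $j+1$ equally spaced points from $-1$ to $1$ are admissible for $\beta\le j^2\ln2$. For $4.3\le\beta\le9\ln2$, this gives $M(\beta)\le4\le2e^{0.163\beta}$. For $(j-1)^2\ln2\le\beta\le j^2\ln2$ with $j\ge4$, it gives
$$M(\beta)\le j+1\le2\cdot2^{0.163(j-1)^2}\le2e^{0.163\beta}.\qquad\square$$

For $0<\rho\le W$, define
$$\beta_0=\frac{\ln2}{a^2},\qquad G(\rho)=\sup_{\beta\ge\beta_0}e^{-\beta\rho}\prod_{i=1}^nM(\beta a_i^2),\qquad \ell=\ell(\rho)=\ln\frac{eW}{\rho}.$$
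Lemma 2.2 shows that $G(\rho)$ is finite, and the choice $\beta=\beta_0$ gives $G(\rho)\ge1$.

**Theorem 2.3.** *For every box $H$ and every $0<\rho\le W$, there is a sample set $S$ with*
$$r(S)\le\rho\qquad\text{and}\qquad\#S\le2^n+Cn^7\ell^3G(\rho).$$
*In particular, $\psi_S$ has gap at most $K\rho/2$ for every $f\in\mathcal F_K$.*

*Proof.* We draw the points of $S\setminus V$ from a mixture of product measures. Put
$$J=\lceil12n\ell\rceil,\qquad T=nJ,\qquad\rho_1=(1-1/J)^2\rho,\qquad\beta_j=\beta_0+j/\rho\quad(0\le j\le J).$$
Then $J\le13n\ell$, $\rho_1\ge\rho/2$ and $\rho-\rho_1\le2\rho/J$. Since $\beta_0\rho\le n$, we also have $\beta_j\rho\le2J$. Hence
$$\beta_{j-1}\rho_1\ge\beta_{j-1}\rho-4=\beta_j\rho-5.\tag{2.6}$$

*Step 1: the distribution.* For $1\le i\le n$ and $0\le j\le J$, let $b_{ij}=\beta_ja_i^2$. Choose a $b_{ij}$-admissible measure $m_{ij}$ as follows: take one of least mass if $b_{ij}\le n^2$, and take the measure of Lemma 2.2 i) otherwise. Then $m_{i0}=\delta_{-1}+\delta_1$, and
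$$\|m_{ij}\|\le(1+\sqrt\pi/n)M(b_{ij}),\qquad\|m_{ij}\|\le2+2\sqrt{b_{ij}/\pi}.\tag{2.7}$$
For all $t\in[-1,1]$ and $\tau>0$,
$$\int_{\{u:\ b_{ij}(t-u)^2>\tau\}}w_{b_{ij}}(t,u)\,dm_{ij}(u)\le4ne^{-\tau}.\tag{2.8}$$
If $b_{ij}\le n^2$, this holds because the mass is at most $4n$. Otherwise (2.3) bounds the integral by $3e^{-\tau}$.

Write each $l\in\{1,\dots,T\}$ as $l=(j-1)n+i$ with $1\le i\le n$ and $1\le j\le J$. Let $\nu_l$ be the image of
$$m_{1j}\otimes\dots\otimes m_{ij}\otimes m_{i+1,j-1}\otimes\dots\otimes m_{n,j-1}$$
under $u\mapsto(a_1u_1,\dots,a_nu_n)$. By (2.7), the monotonicity of $M$, and $e^{\sqrt\pi}<6$,
$$\|\nu_l\|\le6e^{\beta_j\rho}G(\rho).\tag{2.9}$$
Our distribution is $\nu=T^{-1}\sum_l\nu_l/\|\nu_l\|$.

*Step 2: the probability of covering one point.* Fix $x\in H$ and let
$$B(x)=\{p\in F(x):|p-x|^2\le\rho_1\}.$$
We show that either $B(x)$ contains a vertex or
$$\nu(B(x))\ge\theta:=\big(384e^5nT^2G(\rho)\big)^{-1}.\tag{2.10}$$
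A vertex nearest to $x$ lies in $F(x)$. We may therefore assume that $|v-x|^2>\rho_1$ for all $v\in V$.

Take independent random variables $U_{ij}$ with laws proportional to $w_{b_{ij}}(x_i/a_i,u)\,dm_{ij}(u)$. By admissibility, the normalizing constants are at least $1$. Start at the vertex $p^0=(a_iU_{i0})_i$. For $l=(j-1)n+i$, obtain $p^l$ from $p^{l-1}$ by changing coordinate $i$ from $a_iU_{i,j-1}$ to $a_iU_{ij}$. The law of $p^l$ has a density with respect to $\nu_l$ that is at most
$$\mathbf 1_{F(x)}(p)\,e^{-\beta_{j-1}|p-x|^2}.\tag{2.11}$$
For $l=T$, the same bound holds with $\beta_J$ in the exponent.

Let $D_l=|p^l-x|^2$, so that $D_0>\rho_1$. We have $\beta_J\rho_1\ge J/2\ge6n\ell$ and $\beta_JW/n\le26\ell e^{\ell-1}\le4e^{2\ell}$. By (2.7) and the AM–GM and Cauchy–Schwarz inequalities,
$$\Pr(D_T>\rho_1)\le e^{-\beta_J\rho_1}\Big(2+2\sqrt{\beta_JW/(\pi n)}\Big)^n\le e^{-6n\ell}e^{3n\ell}<\tfrac14 .$$

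Set $\tau=\ln(32nT)$. There are at most $2T$ variables $U_{ij}$. By (2.8), with probability at least $3/4$ all of them satisfy $\beta_j(x_i-a_iU_{ij})^2\le\tau$.

With probability at least $1/2$, this event occurs together with $D_T\le\rho_1$. In that case, the first index $l=(j-1)n+i$ with $D_l\le\rho_1$ satisfies
$$\rho_1\ge D_l\ge D_{l-1}-(x_i-a_iU_{i,j-1})^2>\rho_1-\tau/\beta_{j-1}.$$
By (2.11), the event $\rho_1-\tau/\beta_{j-1}<D_l\le\rho_1$ has probability at most $e^{\tau-\beta_{j-1}\rho_1}\nu_l(B(x))$. Summing over $l$ and using (2.6) and (2.9), we find
$$\frac12\le6e^{5+\tau}G(\rho)\sum_{l=1}^T\frac{\nu_l(B(x))}{\|\nu_l\|}=192e^5nT^2G(\rho)\,\nu(B(x)).$$
This is (2.10).

*Step 3: covering all points.* Let $\Gamma$ be the product grid that divides each edge into $k=\lceil J\sqrt{W/\rho}\,\rceil$ equal parts. Then $\ln\#\Gamma=n\ln(k+1)\le6n^2\ell$. Form $S$ by adding to $V$ a total of $N=\lfloor6n^2\ell/\theta\rfloor+1$ independent points with law $\nu$. Since $T\le13n^2\ell$, we have $N\le Cn^7\ell^3G(\rho)$.

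The probability that $S$ misses $B(x)$ for some $x\in\Gamma$ is at most $\#\Gamma\,e^{-\theta N}<1$. Fix an outcome in which $S$ meets all these sets.

For $y\in H$, let $x$ be a nearest grid point. Then $F(x)\subset F(y)$ and $|x-y|\le\sqrt W/k\le\sqrt\rho/J$. Any $p\in S\cap B(x)$ lies in $F(y)$ and satisfies $|p-y|\le\sqrt{\rho_1}+\sqrt\rho/J=\sqrt\rho$. Thus $r(S)\le\rho$. □

For the converse, we consider methods that choose points of $H$ adaptively, and possibly at random. At each point the method receives the value, gradient and Hessian of $f$. After finitely many such evaluations it returns a number $LB$. A method that produces a convex underestimator $u$ is included by taking $LB=\inf_Hu$.

**Theorem 2.4.** *Let $0<\rho\le W$ and $0\le\delta<1/2$. Suppose that, for every $f\in\mathcal F_K$, a method achieves*
$$\min_Hf-\tfrac12K\rho\le LB\le\min_Hf$$
*with probability at least $1-\delta$. Then its expected number of evaluations on $f=0$ is at least*
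$$(1-2\delta)\max\{2^n,G(\rho)\}.$$

*Proof.* For a Borel set $B\subset H$, let $\nu(B)$ be the expected number of evaluations in $B$ when $f=0$. We may assume that $\|\nu\|<\infty$.

Fix $\rho'>\rho$ and $x\in H$. Choose a smooth concave function $\chi$ with $0\le\chi'\le1$, with $\chi=0$ on $[0,\infty)$, and with $\chi(-K\rho'/2)<-K\rho/2$. For $\Lambda>0$, put
$$z_\Lambda(s)=\tfrac12K\big(|s-x|^2-\rho'\big)+\Lambda\sum_{i:\,|x_i|=a_i}(a_i^2-x_is_i),\qquad g_\Lambda=\chi\circ z_\Lambda .$$
Then
$$\nabla^2g_\Lambda=\chi'(z_\Lambda)KI+\chi''(z_\Lambda)\nabla z_\Lambda\nabla z_\Lambda^{\mathsf T}\preceq KI,$$
so $g_\Lambda\in\mathcal F_K$. Since $g_\Lambda(x)<-K\rho/2$, no output is correct for both $0$ and $g_\Lambda$.

With the same random choices, the runs on $0$ and on $g_\Lambda$ coincide unless the run on $0$ visits $\{s\in H:z_\Lambda(s)<0\}$. It must therefore visit this set with probability at least $1-2\delta$. As $\Lambda\to\infty$, these sets decrease to
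$$B=\{s\in F(x):|s-x|^2<\rho'\}.$$
Each run is finite, so $B$ is also visited with probability at least $1-2\delta$. In particular $\nu(B)\ge1-2\delta$. For every $\beta>0$ and every $x\in H$, it follows that
$$\int\prod_{i=1}^nw_{\beta a_i^2}\Big(\frac{x_i}{a_i},\frac{p_i}{a_i}\Big)\,d\nu(p)\ge c:=(1-2\delta)e^{-\beta\rho'}.\tag{2.12}$$

Fix $x_2,\dots,x_n$. Weight $\nu/c$ by the factors with $i\ge2$, and take the image under $p\mapsto p_1/a_1$. By (2.12), this measure is $\beta a_1^2$-admissible, so its mass is at least $M(\beta a_1^2)$. Thus (2.12) remains true when the first factor is removed and $c$ is replaced by $cM(\beta a_1^2)$. After $n$ such steps,
$$\|\nu\|\ge(1-2\delta)e^{-\beta\rho'}\prod_{i=1}^nM(\beta a_i^2).$$
Let $\rho'\downarrow\rho$. The supremum over $\beta\ge\beta_0$ gives the bound with $G(\rho)$, and the limit $\beta\downarrow0$ gives the bound with $2^n$. □

We now specialize to about $2^n$ evaluations, the number used in [9].

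**Theorem 2.5.** *i) Every box has a sample set $S$ with $\#S\le(1+1/n)2^n$ such that, for every $f\in\mathcal F_K$, the gap of $\psi_S$ is at most*
$$\tfrac12K\big(\kappa W+(8\log_2n+C)a^2\big).$$
*On a cube, this bound is $(\kappa+O(n^{-1}\log n))KW/2$ as $n\to\infty$.*

*ii) Every box has a sample set $S$ with $\#S\le Cn^72^n$ for which the gap is at most $\kappa KW/2$ throughout $\mathcal F_K$.*

*iii) Let $H$ be a cube and $0<\eta<\kappa$. Any method that produces, for every $f\in\mathcal F_K$, a convex underestimator with gap at most $(\kappa-\eta)KW/2$ needs at least $2^{(1+\eta)n}$ evaluations in the worst case.*

*Proof.* Let $\rho=\kappa W+\sigma a^2$ with $\sigma\ge0$. If $\rho\ge W$, then $S=V$ already has $r(S)\le\rho$. Otherwise $\ell\le\ln(e/\kappa)<3$, and Lemma 2.2 iii) gives
$$G(\rho)\le2^n\sup_{\beta\ge\beta_0}e^{-\beta\sigma a^2}=2^{n-\sigma}.$$
Theorem 2.3 provides $S$ with $r(S)\le\rho$ and $\#S\le2^n+C_1n^72^{n-\sigma}$, where $C_1\ge1$ is absolute. Taking $\sigma=\log_2(C_1n^8)$ proves i), and taking $\sigma=0$ proves ii).

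For iii), we have $W=na^2$. The choice $\beta=\beta_*/a^2$ gives
$$G\big((\kappa-\eta)W\big)\ge2^ne^{\beta_*\eta n}\ge2^{(1+\eta)n}.$$
Now apply Theorem 2.4 with $\delta=0$. □

### Notes and Comments

The underestimator and its upper bounds apply to every function considered in [9]. The lower bounds concern the whole class $\mathcal F_K$ and use functions with large negative curvature. We do not claim that $\kappa$ remains optimal when a lower bound on the Hessian is also known.

The constant $\widehat K$ is needed because Theorem 2.2 of [9] is not correct as stated. Its proof gives convexity when
$$K\ge\max_i\sum_{j\ne i}\max_H|f''_{s_is_j}|,$$
whereas its statement places the maximum over $H$ outside the sum.

For a counterexample, take $f(s)=-\max\{0,1-|s|^2\}^3$ on $[0,1]^n$. With $u=|s|^2$, the Hessian vanishes for $u\ge1$ and equals $6(1-u)^2I-24(1-u)ss^{\mathsf T}$ for $u\le1$. Its row-sum norm is at most $6+24\sqrt n\,u(1-u)\le6+6\sqrt n$. However, $Lf=-\prod_i(1-s_i)$, and $\nabla^2Lf(0)$ has the eigenvalue $-(n-1)$. By (2.1), $\varphi_K$ is not convex for $K=6+6\sqrt n$ when $n\ge50$.

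## 3. A Branch and Bound Algorithm and its Complexity

The sample sets lead to an algorithm for $(P)$ whose elimination rule is the quasi-lower bound of [4]. Let $0<\varepsilon\le KW/2$, and put $\rho=2\varepsilon/K$ and $\rho_k=\max\{4^{-k}W,\rho\}$. Let $S_0=V$. For $k\ge1$, let $S_k$ be the set given by Theorem 2.3 for $\rho_k$.

**Algorithm:**

- **Initialization:** Set $A_0=V$ and $k=0$.
- **Iteration $k$:**

  k1. Evaluate $f$ on $A_k$. Let $s^k$ be the best point found so far. Set $UB_k=f(s^k)$ and $LB_k=\min_{A_k}f-K\rho_k/2$.

  k2. If $UB_k-LB_k\le\varepsilon$, stop.

  k3. Discard every $p\in A_k$ with $f(p)-K\rho_k/2>UB_k$.

  k4. Let $A_{k+1}$ consist of the points of $S_{k+1}$ within distance $\sqrt{\rho_k}+\sqrt{\rho_{k+1}}$ of a retained point. Go to iteration $k+1$.

**Theorem 3.1.** *For every $f\in\mathcal F_K$, the algorithm stops with*
$$LB_k\le\min_Hf\le f(s^k)\le LB_k+\varepsilon$$
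*after at most $Cn^7\ell(\rho)^4\max\{2^n,G(\rho)\}$ evaluations. Its worst-case number of evaluations over $\mathcal F_K$ is therefore within a factor $Cn^7\ell(\rho)^4$ of the least possible.*

*Proof.* Let $x$ be a global minimizer. For each $k$, choose $p_k\in S_k\cap F(x)$ with $|p_k-x|^2\le\rho_k$. By (2.2),
$$f(p_k)-K\rho_k/2\le f(x)\le UB_k .$$
So if $p_k\in A_k$, then $p_k$ is retained, and the triangle inequality gives $p_{k+1}\in A_{k+1}$. Since $p_0\in A_0$, we have $p_k\in A_k$ and $LB_k\le f(x)$ at every iteration.

Also $UB_k-LB_k\le K\rho_k/2$. The algorithm therefore stops after at most $1+\lceil\log_4(W/\rho)\rceil\le2\ell(\rho)$ iterations. Iteration $k$ makes at most $\#S_k$ evaluations, and both $G$ and $\ell$ are nonincreasing. The count follows from Theorem 2.3, and the last assertion from Theorem 2.4. □

To compare this with subdivision into boxes, let $H$ be a cube and $\rho=DW$. Consider a subdivision algorithm that uses the bound of [9] or [5] with the fixed constants $K_i=K$. On $f=0$, it must end with boxes whose squared half-diagonals are at most $\rho$. By the AM–GM inequality there are at least $D^{-n/2}$ such boxes, and they have at least that many distinct vertices. On the other hand, Lemma 2.2 i) gives
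$$\max\{2^n,G(\rho)\}\le\Big(2+\sqrt{2/(\pi eD)}\Big)^n .$$
As $D\to0$, the ratio of the two exponential bases tends to $\sqrt{\pi e/2}\approx2.07$. This is the familiar advantage of efficient ball coverings [10] over cubic grids.

## 4. Numerical Examples

The constants in Theorem 2.5 are large. The following examples, computed in closed form on $H=[-1,1]^n$, show that explicit sample sets already give a gain in low dimensions.

**Example 1.** For an integer $k$ with $n/2\le k\le n$, let $S$ consist of the vertices and the centres of all faces of dimension greater than $k$. Then
$$\#S=2^n+\sum_{j<n-k}\binom nj2^j,\qquad r(S)=k .$$
Indeed, let $F(x)$ have dimension $d$. If $d\le k$, a nearest vertex is at squared distance at most $k$ from $x$. If $d>k$, the squared distances from $x$ to a nearest vertex and to the centre of $F(x)$ add up to at most $d$, so one of them is at most $n/2\le k$. The value $k$ is attained at the centre of a $k$-dimensional face.

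| $n$ | $k$ | $\#V$ | $\#S$ | worst-case gap divided by $KW/2$ |
|---|---|---|---|---|
| 2 | 1 | 4 | 5 | 0.50 |
| 4 | 2 | 16 | 25 | 0.50 |
| 10 | 7 | 1024 | 1225 | 0.70 |
| 20 | 15 | 1048576 | 1136017 | 0.75 |

**Example 2.** Let $f(s)=\sum_i\cos(\pi s_i)$. The best constants are $K=K_i=\pi^2$, the best $\alpha$BB parameter is $\pi^2/2$, and $\operatorname{conv}f\equiv-n$. The errors of the lower bounds for $(P)$ are as follows. For $n=2$ we use the five points of Example 1, and for large $n$ we use the set of Theorem 2.5 i).

| Underestimator | error | $n=2$ | large $n$ |
|---|---|---|---|
| [9] and [5] | $\pi^2n/2$ | 9.87 | $\approx4.93n$ |
| $\alpha$BB [1] | $(\pi^2/2-2)n$ | 5.87 | $\approx2.93n$ |
| $\psi_S$ | $\pi^2r(S)/2$ | 4.93 | $\le0.81n+O(\log n)$ |

## 5. Conclusion

For functions with Hessian bounded above on a cube, adding a vanishing proportion of sample points to the vertices reduces the worst-case gap to the convex envelope by a factor tending to $1/\kappa\approx6.13$. No method with $2^{n+o(n)}$ evaluations gains a larger limiting factor on this class. For an arbitrary box and gap $K\rho/2$, the necessary number of evaluations is $\max\{2^n,G(\rho)\}$ up to a factor $Cn^7\ell^3$. We leave open an efficient deterministic construction of the sample sets, and the best constant under a two-sided bound on the Hessian.
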